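# Minimax Wasserstein rates for conditional distribution regression with Gaussian functional responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a functional response is Gaussian given a vector predictor, its conditional distribution can be estimated from fits of the conditional mean and covariance. For global and local Fréchet regression, Fan and Müller (2022) obtained Wasserstein rates slower than $n^{-1/8}$ and $n^{-1/10}$, respectively. We determine the optimal rates. In the linear model, if the predictor has five moments and the trajectories have Hölder order above $1/2$, the global estimator attains $n^{-1/2}$ in the interior of the convex hull of the design and $n^{-1/4}$ outside its closure, and both rates are minimax. In the nonparametric model, the mean and covariance are Hölder of order $s\le2$ in a $p$-dimensional predictor, and smooth enough in time. The minimax rate at an interior point of a regular design is then $n^{-s/(2s+p)}+n^{-s/(2p)}$. No lower bound on eigenvalues is assumed. For $s=2$ and $p=1$, local Fréchet regression with one bandwidth has worst-case rate at best $n^{-1/3}$. The optimal rate is attained by a new recursive estimator that gives each block of the covariance operator its own neighborhood size.

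## 1 | INTRODUCTION

Regression models for a random function $Y\in L^2(\mathcal T)$ and a predictor $X\in\mathbb R^p$ usually target the conditional mean. Prediction calls for the whole conditional distribution. If this distribution is Gaussian, the additional object to be estimated is a covariance operator that varies with the predictor. Such operators were studied by Cardot (2007) and Jiang and Wang (2010), and used for distribution modeling by Chen and Müller (2014).

Fan and Müller (2022) estimated both conditional moments by Fréchet regression (Petersen & Müller, 2019). For trajectories of smoothness $\alpha>2$, their main theorem bounds the 2-Wasserstein error of the global estimator by $O_p(n^{-(\alpha-2)/(8\alpha)})$. For a scalar predictor, their local estimator has error $O_p(n^{-(\alpha-2)/(10\alpha)})$. We know of no later improvement of these rates and of no lower bound for this problem.

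The difficulty is that the Wasserstein distance between Gaussian measures compares square roots of covariance operators (Masarotto et al., 2019), and the square root is not Lipschitz near small eigenvalues. Neighboring results do not resolve this. The bounds of Minh (2022) for the exact distance require one covariance to have finite rank. Xu and Li (2025) and Park and Gaynanova (2026) regress distribution-valued responses in fixed dimension, with positive definite targets. Bénézet et al. (2025) and Park et al. (2026) study Wasserstein rates for conditional laws without using Gaussian structure.

We first show that in the linear model the global estimator of Fan and Müller attains the parametric rate at interior points, provided that $\alpha>1/2$ and $X$ has five moments. We then find the minimax rate in a nonparametric model with smoothness $s\le2$ in the predictor and sufficient smoothness in time. It equals the rate of mean regression when $p\le2s$ and is strictly slower when $p>2s$. Local Fréchet regression with one bandwidth misses this rate already for $p=1$ and $s=2$, so a different estimator is needed.

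Our construction draws on several known ideas. Smoothing less where a nonnegative function is small appears in Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2016). Removing the mean by differencing goes back at least to Müller and Stadtmüller (1987). Refining a matrix estimate in rounds, guided by the previous estimate, is used by Kamath et al. (2019) and Flammia and O'Donnell (2024). What has to be added here is a choice of neighborhoods that handles infinitely many unknown eigendirections without a logarithmic loss.

The estimators are defined in Section 2, and the results are stated in Section 3 and discussed in Section 4. All proofs are in the Appendix.

## 2 | CONDITIONAL MEAN AND COVARIANCE ESTIMATION

### 2.1 | Background on the Fréchet regression estimates

Let $\mathcal T$ be a compact interval and $H=L^2(\mathcal T)$. For a self-adjoint operator $A$ we write $A[u]=\langle Au,u\rangle$, and $A_+$ is its positive part. The relation $A\le B$ means $A[u]\le B[u]$ for all $u$. Trace and Hilbert–Schmidt norms of operators are denoted by $\|\cdot\|_1$ and $\|\cdot\|_2$.

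Let $\mathcal G(\mu,C)$ be the Gaussian measure with mean $\mu$ and covariance $C$, and let $d_w$ be the 2-Wasserstein distance. With $d_B(C,C')=d_w(\mathcal G(0,C),\mathcal G(0,C'))$,
$$d_w^2(\mathcal G(\mu,C),\mathcal G(\mu',C'))=\|\mu-\mu'\|^2+d_B^2(C,C').\tag{1}$$
We observe independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. The target is $\mathcal L_x=\mathcal G(\mu(x),C(x))$ at a fixed point $x$, where $\mu(\cdot)$ and $C(\cdot)$ are the conditional mean and covariance.

The global and local Fréchet weights are, respectively,
$$\omega_i(x)=\frac{1+(X_i-\bar X)^T\hat\Sigma^{-1}(x-\bar X)}{n},\qquad \omega_i(x)=\frac{K_h(X_i-x)\{\hat f_2-\hat f_1(X_i-x)\}}{n(\hat f_0\hat f_2-\hat f_1^2)}.$$
Here $\hat\Sigma$ is the sample covariance with divisor $n$, $K_h=h^{-1}K(\cdot/h)$, and $\hat f_k=\hat f_k(x)=n^{-1}\sum_iK_h(X_i-x)(X_i-x)^k$. Both sets of weights satisfy $\sum_i\omega_i(x)=1$ and $\sum_i\omega_i(x)X_i=x$. The estimates of Fan and Müller have the explicit form
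$$\hat\mu(x)=\sum_i\omega_i(x)Y_i,\qquad \hat C(x)=\Big(\sum_i\omega_i(x)\,\hat\xi_i\otimes\hat\xi_i\Big)_+,\qquad \hat\xi_i=Y_i-\hat\mu(X_i).$$
We denote the resulting Gaussian measures by $\hat{\mathcal L}_G$ and $\hat{\mathcal L}_L$.

### 2.2 | Conditional mean estimation

The new estimator is built from pseudo-observations. Split $\mathbb R^p$ into the $2^p$ orthants $o$ with vertex $x$. Let $(X_{ko},Y_{ko})$ and $(X'_{ko},Y'_{ko})$ be the observations in orthant $o$ whose predictors are the $(2k-1)$th and $2k$th closest to $x$.

A set that meets every orthant has $x$ in its convex hull, since no hyperplane can strictly separate it from $x$. We may therefore choose weights $\omega_{ko}\ge0$, depending only on the design, with $\sum_o\omega_{ko}=1$ and $\sum_o\omega_{ko}(X_{ko}+X'_{ko})/2=x$. Put
$$U_k=\sum_o\omega_{ko}\frac{Y_{ko}+Y'_{ko}}2,\qquad Z_k=\sum_o\sqrt{\omega_{ko}/2}\,(Y_{ko}-Y'_{ko}).$$
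If some orthant has fewer than $2k$ points, put $U_k=Z_k=0$. For smoothness $s$ in the predictor, the mean estimate $\hat\mu_R$ is the average of $U_1,\dots,U_{N_0}$, where $N_0=\lceil n^{2s/(2s+p)}\rceil$.

### 2.3 | Conditional covariance estimation

Let $\phi_1,\phi_2,\dots$ be the orthonormal Legendre basis of $H$. For $\beta>2$ and $0<s\le2$ define
$$D=\sum_jj^{-\beta}\phi_j\otimes\phi_j,\qquad q=\frac ps,\qquad \theta=\min\Big\{\frac{2s}{2s+p},\frac sp\Big\}=\min\Big\{\frac2{2+q},\frac1q\Big\},$$
and set $w=1/(1+q)$, $w_0=\min(w,1-w)$ and $\zeta=w_0\min(1,\beta-2)/4$.

We describe how a pilot covariance $A$ is updated with a fresh sample of size $n$. Fix $\eta\in(0,1]$ with $\eta n\ge1$. Let $\epsilon^2=(\eta n)^{-\theta}$ and $J=\lfloor\epsilon^{-2}\rfloor$, and let $P$ be the projection onto $H_J=\mathrm{span}(\phi_1,\dots,\phi_J)$.

*Step 1.* On $H_J$ form
$$M=PAP+\epsilon^2D',\qquad D'=\sum_{j\le J}j^{1+\zeta-\beta}\phi_j\otimes\phi_j.$$
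For $\lambda\in2^{\mathbb Z}$, let $\Pi_\lambda$ be the spectral projection of $M$ for $(\lambda/2,\lambda]$.

*Step 2.* Diagonalize $\Pi_\lambda D\Pi_\lambda$ on the range of $\Pi_\lambda$, with eigenvalues $\delta_{\lambda,1}\ge\delta_{\lambda,2}\ge\cdots$. All these eigenvectors together form an orthonormal basis $(e_i)$ of $H_J$. For $m\in\{1,2,4,\dots\}$, the *block* $(\lambda,m)$ consists of the eigenvectors with ranks in $[m,2m)$. To a nonempty block attach $\delta=\delta_{\lambda,m}$ and $v=\min(1,\lambda/\delta)$.

*Step 3.* For blocks $(\lambda,m)$ and $(\lambda',m')$, labeled so that $m\ge m'$, put $\nu=m/(\eta n)$ and
$$t=\max\Big\{(\nu vv')^{\frac1{2+q}},\ (\nu\max(v,v'))^{\frac1{1+q}},\ \nu^{\frac1q}\Big\},\qquad \Lambda=\Big(m\,\frac{\max(\lambda,\lambda')}{\min(\lambda,\lambda')}\Big)^{\zeta},\qquad N=\lceil n(\Lambda t)^q\rceil.\tag{2}$$

*Step 4.* For $e_i$ and $e_j$ in these two blocks, let $S_{ij}=N^{-1}\sum_{k\le N}\langle Z_k,e_i\rangle\langle Z_k,e_j\rangle$. The update is $\mathcal U(A)=S_+$.

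The number $t$ plays the role of $h^s$ for a bandwidth $h$. It balances the squared bias $t^2$ against the variance term $\nu t^{-q}(v+t)(v'+t)$.

Now take disjoint subsamples of sizes $n_l=2^l\lceil1/\eta\rceil$, $l=0,1,\dots$, for as long as the data last. Start from $A=0$ and update once with each subsample. Call the result $\hat C_R$, and put $\hat{\mathcal L}_R=\mathcal G(\hat\mu_R,\hat C_R)$.

## 3 | ASYMPTOTIC PROPERTIES

For a real function, $\|f\|_\alpha$ is the Hölder norm: it bounds the derivatives up to order $k$, the greatest integer smaller than $\alpha$, and the $(\alpha-k)$-Hölder constants of those of order $k$. We use the following assumptions.

**(A0)** The law of $Y$ given $X=z$ is $\mathcal G(\mu(z),C(z))$ for every $z$ in the support of $X$.

**(A1)** $E\|Y\|_\alpha^2\le L$.

**(G0)** $E|X|^5<\infty$ and $\mathrm{Var}(X)$ is nonsingular. The maps $\mu(\cdot)$ and $C(\cdot)$ are affine, and $C(x)\ge0$.

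**(L0)** $X$ has a density on $[0,1]^p$ that is bounded above and away from zero, and $x\in(0,1)^p$.

**(K0)** $K$ is a continuous symmetric density supported in $[-1,1]$, and the density of $X$ is continuous at $x$.

Fan and Müller bound $\|Y\|_\alpha$ almost surely. A Gaussian law satisfies such a bound only if it is a point mass, so we use the weaker condition (A1). Assumption (G0) is their linear model together with a moment condition on $X$.

All upper bounds rest on a deterministic inequality. For nonnegative matrices and $B=C$, $F=R=0$, it is, up to a constant, the known bound of the Bures distance by the Bures $\chi^2$-divergence (Flammia & O'Donnell, 2024, Proposition 2.31). We need a version that allows an indefinite estimate and an inaccurate reference operator.

**Proposition 1.** *Let $B,C,F$ be covariance operators with $B\le C+F$, and let $\Delta,R$ be self-adjoint and trace class. In an eigenbasis of $B$, with eigenvalues $b_j$, put $\chi^2=\sum_{j,k}\Delta_{jk}^2/(b_j+b_k)$, where $0/0=0$. Then*
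$$d_B^2\big((C+\Delta+R)_+,C\big)\le8\big\{\chi^2+\chi\sqrt{\operatorname{tr}F}+\|R\|_1\big\}.$$

Let $\mathcal K$ be the convex hull of the support of $X$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bar C=E\,C(X)$, and put $\psi_n(\kappa)=\sum_j\lambda_j\min(1,j/n)^\kappa$.

**Theorem 1.** *Assume (A0) and (G0).*

*(a) $d_w^2(\hat{\mathcal L}_G,\mathcal L_x)=O_p(\psi_n(1/2))$. If $x$ is interior to $\mathcal K$, then $d_w^2(\hat{\mathcal L}_G,\mathcal L_x)=O_p(\psi_n(1))$.*

*(b) Under (A1), uniformly over all such models with a given law of $X$,*
$$d_w(\hat{\mathcal L}_G,\mathcal L_x)=\begin{cases}O_p(n^{-1/2})&\text{if }\alpha>1/2\text{ and }x\text{ is interior to }\mathcal K,\\ O_p(n^{-1/4})&\text{if }\alpha>1/4.\end{cases}$$

*(c) There is $c>0$ such that every estimator satisfies $\sup P(d_w(\hat{\mathcal L},\mathcal L_x)\ge cn^{-1/2})\ge c$, the supremum being over the models in (b). The same holds with $n^{-1/4}$ if some affine function $\ell$ is nonnegative on $\mathcal K$ and satisfies $\ell(x)=0$ and $E\,\ell(X)^{-2}<\infty$.*

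The condition in (c) holds at every point outside the closure of $\mathcal K$. It also holds at the vertices of the cube when the design is uniform and $p\ge3$.

For the nonparametric model, fix a design satisfying (L0). For $\beta>1$ and $0<s\le2$, let $\mathcal P(s,\beta,L)$ consist of the models satisfying (A0) and
$$\|\langle\mu(\cdot),u\rangle\|_s\le L,\qquad \|C(\cdot)[u]\|_s\le L\qquad\text{whenever }D[u]\le1.$$
In particular $C(z)\le LD$. The eigenfunctions of $C(z)$ may vary with $z$, and its eigenvalues may vanish.

This class has a direct interpretation. Suppose that the mean function and the covariance surface are $s$-Hölder in $z$ as maps into $C^\alpha(\mathcal T)$ and $C^\alpha(\mathcal T^2)$. Then the model belongs to $\mathcal P(s,\beta,L)$ for every $\beta\in(1,\alpha)$ and some $L$ (see A.2). Our condition $\beta>2$ thus corresponds to the condition $\alpha>2$ of Fan and Müller, with the smoothness in the predictor made explicit.

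**Theorem 2.** *Let $p=1$ and $\beta>2$, and assume (L0) and (K0). Use one deterministic bandwidth $h$ for the mean and the covariance, with $h\to0$ and $nh\to\infty$. For every model in $\mathcal P(2,\beta,L)$,*
$$d_w(\hat{\mathcal L}_L,\mathcal L_x)=O_p\big(h+(nh)^{-1/2}\big).$$
*The class contains a model for which the error is not $o_p(h)$, and one for which it is not $o_p((nh)^{-1/2})$.*

The choice $h\asymp n^{-1/5}$ therefore has worst-case rate $n^{-1/5}$, and the best bandwidth gives $n^{-1/3}$. The recursive estimator does better because each update contracts the error of its pilot.

**Proposition 2.** *Assume (L0), $\beta>2$ and $0<s\le2$. There is a constant $c_1$, not depending on $n$, $\eta$ or the nonrandom pilot $A$, such that throughout $\mathcal P(s,\beta,L)$,*
$$E\,d_B^2(\mathcal U(A),C(x))\le c_1\big\{\eta^{-1/2}(\eta n)^{-\theta}+\eta^{1/2}d_B^2(A,C(x))\big\}.$$

**Theorem 3.** *Assume (L0), $p\ge1$, $0<s\le2$ and $\beta>2$. As $n\to\infty$,*
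$$\inf_{\hat{\mathcal L}}\ \sup_{\mathcal P(s,\beta,L)}E\,d_w^2(\hat{\mathcal L},\mathcal L_x)\asymp n^{-2s/(2s+p)}+n^{-s/p}.$$
*The rate is attained by $\hat{\mathcal L}_R$ for any fixed $\eta\le\min\{1,(4c_1)^{-2}\}$.*

For $s=2$, the optimal rate for $d_w$ is $n^{-2/(4+p)}$ when $p\le4$ and $n^{-1/p}$ when $p\ge4$. For a scalar predictor it is $n^{-2/5}$. No logarithm appears, even at the transition $p=2s$.

The last result shows that the threshold for $\beta$ cannot be lowered in general.

**Proposition 3.** *Assume (L0), $0<s\le2$, $p>s$ and $\beta>1$. The minimax risk over $\mathcal P(s,\beta,L)$ is at least of order $n^{-2/(1+p/s+2/\beta)}$. In particular, if $s<p\le2s$, the rate of Theorem 3 is unattainable for every $\beta\in(1,2)$.*

## 4 | DISCUSSION

Linear and nonparametric covariance models behave differently under Wasserstein loss. In the linear model, positivity forces the covariance at an interior point to dominate the covariances at all design points, up to scalar factors. Estimation errors are then small in exactly the directions where the variance is small. In the nonparametric model, a direction can have zero variance at $x$ and positive variance nearby, and the amount of smoothing has to depend on the direction.

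The results concern fully observed Gaussian responses and a fixed target point. The recursive estimator uses $s$, $\beta$ and, through $\eta$, the constants of the model class. Since the classes are nested, any $\beta$ slightly above 2 may be used without changing the rate. We have not studied its numerical performance, nor determined the minimax rate for $s>2$ or for $\beta\le2$.

## APPENDIX

Constants in $\lesssim$ may depend on $s,p,\alpha,\beta,L,x,\mathcal T,K$ and the law of $X$. They do not depend on $n$, $\eta$ or the pilot. We write $E_X$ for expectation given the design, $\xi_i=Y_i-\mu(X_i)$, and $g_0,g_1,\dots$ for independent standard normal variables. We repeatedly use that jointly Gaussian variables $a,b$, centered or not, satisfy
$$E a^2b^2\le3\,Ea^2\,Eb^2.\tag{3}$$

### A.1 | Proof of Proposition 1

For Hilbert–Schmidt operators $T,T'$ and an orthonormal basis $(e_j)$, coupling $\sum_jg_jT^*e_j$ with $\sum_jg_jT'^*e_j$ gives $d_B(T^*T,T'^*T')\le\|T-T'\|_2$. Powers and Størmer (1970) proved that $\|A^{1/2}-A'^{1/2}\|_2^2\le\|A-A'\|_1$ for $A,A'\ge0$. Hence $d_B^2(A,A')\le\|A-A'\|_1$.

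Assume $\chi<\infty$ and define $G_{jk}=\sqrt{b_j}\,\Delta_{jk}/(b_j+b_k)$. Then $\Delta=B^{1/2}G+G^*B^{1/2}$ and $\|G\|_2\le\chi$.

Since $B\le C+F$, the map $(C^{1/2}u,F^{1/2}u)\mapsto B^{1/2}u$ extends to a contraction from $H\oplus H$ to $H$; this is the factorization of Douglas (1966). Taking adjoints, $B^{1/2}=C^{1/2}W_1+F^{1/2}W_2$ with contractions $W_1,W_2$.

Let $A=(C^{1/2}+W_1G)^*(C^{1/2}+W_1G)$ and $S=C+\Delta+R$. Then $d_B(A,C)\le\chi$, and
$$S-A=R+F^{1/2}W_2G+(F^{1/2}W_2G)^*-(W_1G)^*W_1G.$$
Thus $\|S-A\|_1\le\|R\|_1+2\chi\sqrt{\operatorname{tr}F}+\chi^2$.

If $Q$ is the projection onto the negative spectral subspace of $S$, then
$$\|S_+-S\|_1=-\operatorname{tr}QS\le\operatorname{tr}Q(A-S)\le\|S-A\|_1.$$
So $d_B^2(S_+,A)\le2\|S-A\|_1$, and the triangle inequality finishes the proof. ∎

### A.2 | Consequences of smoothness in time

By Jackson's theorem (DeVore & Lorentz, 1993), $\sum_{j>k}\langle f,\phi_j\rangle^2\lesssim k^{-2\alpha}\|f\|_\alpha^2$. Since $\bar C\le E(Y\otimes Y)$, assumption (A1) gives $\operatorname{tr}\bar C\lesssim1$ and
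$$\sum_{j>k}\lambda_j\le\sum_{j>k}\bar C[\phi_j]\lesssim k^{-2\alpha}.\tag{4}$$

For a surface $c\in C^\alpha(\mathcal T^2)$ with Legendre coefficients $c_{jk}$, the same theorem in each variable gives $\sum_{\max(j,k)>m}c_{jk}^2\lesssim m^{-2\alpha}\|c\|_\alpha^2$. Dyadic summation yields $\sum_{j,k}(jk)^\beta c_{jk}^2\lesssim\|c\|_\alpha^2$ for $\beta<\alpha$. By Cauchy–Schwarz, $|c[u]|\lesssim\|c\|_\alpha D[u]$, and similarly $|\langle f,u\rangle|\lesssim\|f\|_\alpha D[u]^{1/2}$. Applying these bounds to derivatives and increments in $z$ proves the inclusion stated in Section 3.

### A.3 | Proof of Theorem 1

*Domination.* Suppose that $\mathcal K$ contains the ball of radius $\rho$ about $x_0$. The affine function $z\mapsto C(z)[u]$ is nonnegative on this ball, so its gradient has norm at most $C(x_0)[u]/\rho$. Hence
$$C(z)\le(1+|z-x_0|/\rho)\,C(x_0)\qquad\text{for all }z.$$
This applies to $x_0=EX$, which is interior to $\mathcal K$, and $C(EX)=\bar C$.

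Let $B=C(x)$ if $x$ is interior, and $B=\bar C$ otherwise. In both cases $C(z)\lesssim(1+|z|)B$ and $B\lesssim\bar C$, so the ordered eigenvalues of $B$ satisfy $b_j\lesssim\lambda_j$. All operators below vanish on the kernel of $B$, which we discard.

*The mean.* The weights $\omega_i=\omega_i(x)$ satisfy $|\omega_i|\le O_p(n^{-1})(1+|X_i|)$, uniformly in $i$. Write $z^{(0)}=1$ and let $z^{(1)},\dots,z^{(p)}$ be the coordinates of $z$. Least squares gives $\hat\mu(z)-\mu(z)=\sum_{l=0}^pz^{(l)}a_l$ with $E_X\|a_l\|^2=O_p(n^{-1})\operatorname{tr}B$. The vectors $y_l=\sum_i\omega_iX_i^{(l)}\xi_i$ obey the same bound, because $E|X|^5<\infty$.

With $S=\sum_i\omega_i\,\xi_i\otimes\xi_i$,
$$\sum_i\omega_i\,\hat\xi_i\otimes\hat\xi_i-S=-\sum_l(a_l\otimes y_l+y_l\otimes a_l)+\sum_{l,l'}\Big(\sum_i\omega_iX_i^{(l)}X_i^{(l')}\Big)a_l\otimes a_{l'}.\tag{5}$$
The trace norm of (5) and the squared error of $\hat\mu(x)$ are therefore $O_p(n^{-1})\operatorname{tr}B$, which is $O_p(\psi_n(1))$.

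*The covariance.* The operator $\Gamma=S-C(x)$ has $E_X\Gamma=0$. By (3), in the eigenbasis of $B$,
$$E_X\Gamma_{jk}^2\le O_p(n^{-1})\,b_jb_k\qquad\text{uniformly in }j,k.$$
Let $Q$ project onto the eigenvectors of $B$ with index above $n$. Then
$$E_X\|Q\Gamma Q\|_1\le2\sum_i|\omega_i|\operatorname{tr}QC(X_i)\le O_p(1)\sum_{j>n}b_j.$$

Put $\Delta=\Gamma-Q\Gamma Q$. If $x$ is interior, then
$$E_X\chi^2\le O_p(n^{-1})\sum_{\min(j,k)\le n}\min(b_j,b_k)=O_p(\psi_n(1)).$$
Apply Proposition 1 with $F=0$, taking for $R$ the sum of $Q\Gamma Q$ and (5).

For general $x$, the entries of $\Delta$ whose smaller index is $k$ form an operator with trace norm at most $2(\sum_{j\ge k}\Gamma_{jk}^2)^{1/2}$. With $T_k=\sum_{j\ge k}b_j$,
$$E_X\|\Delta\|_1\le O_p(n^{-1/2})\sum_{k\le n}\sqrt{b_kT_k}\le O_p(n^{-1/2})\sum_{k\le n}\big(k^{1/2}b_k+k^{-1/2}T_k\big)=O_p(\psi_n(1/2)).$$
Apply Proposition 1 with the whole error placed in $R$. Together with (1), this proves (a).

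By (4), $\sum_jj^\kappa\lambda_j\lesssim1$ when $\kappa<2\alpha$. The random factors in the conditional moment bounds depend only on the design, so Markov's inequality gives (b) uniformly.

*Lower bounds.* If two models have bounded Kullback–Leibler divergence, then under one of them any estimator errs by half the distance between the targets with probability bounded below (Tsybakov, 2009, Theorem 2.2). Let $c_0>0$ be small enough for (A1) to hold in the following models.

First take $C=c_0^2\phi_1\otimes\phi_1$, with $\mu=0$ or $\mu=c_0n^{-1/2}\phi_1$. The divergence is $1/2$ and the distance is $c_0n^{-1/2}$.

Next take $\mu=0$ and $C(z)=c_0^2(\ell(z)+a)\phi_1\otimes\phi_1$, with $a=0$ or $a=n^{-1/2}$. The divergence is at most $E\,\ell(X)^{-2}/4$ and the distance is $c_0n^{-1/4}$. ∎

### A.4 | Proof of Theorem 2

Let $f$ be the design density. By Chebyshev's inequality and uniform continuity of $K$, for $k=0,1,2$,
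$$h^{-k}\hat f_k(z)\to f(x)\int u^kK(u)\,du$$
in probability, uniformly in $|z-x|\le h$. With probability tending to one, the weights $\omega_i(z)$ for these $z$ are thus nonnegative and $\lesssim(nh)^{-1}$. We work on this event, on which $E_X\|\hat\mu(z)-\mu(z)\|^2\lesssim h^4+(nh)^{-1}$.

Let $\omega_i=\omega_i(x)$ and $S=\sum_i\omega_i\,\xi_i\otimes\xi_i$. Coupling $\sum_i\sqrt{\omega_i}g_i\hat\xi_i$ with $\sum_i\sqrt{\omega_i}g_i\xi_i$ gives
$$d_B^2(\hat C(x),S)\le\sum_i\omega_i\|\hat\mu(X_i)-\mu(X_i)\|^2=O_p\big(h^4+(nh)^{-1}\big).\tag{6}$$

For $|z-x|\le h$, positivity and Taylor's formula yield
$$C(z)\le C(z)+C(2x-z)\lesssim B:=C(x)+h^2D.$$
Put $\Delta=S-E_XS$ and $R=E_XS-C(x)$. Then $\pm R\lesssim h^2D$, so $\|R\|_1\lesssim h^2$. By (3) and $b_j\lesssim j^{-\beta}$,
$$E_X\chi^2\lesssim(nh)^{-1}\sum_jjb_j\lesssim(nh)^{-1}.$$
Proposition 1 with $F=h^2D$ gives the upper bound.

For the first lower bound take $\mu=0$ and $C(z)=c_0(z-x)^2\phi_1\otimes\phi_1$ with $c_0$ small. Then $h^{-2}\operatorname{tr}S\to c_0\int u^2K(u)\,du$ in probability, while the sum in (6) is $O_p(h^2/(nh))$. As $C(x)=0$, the error is at least of order $h$.

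For the second take $\mu=0$ and $C=c_0\phi_1\otimes\phi_1$. Given the design, $\langle\hat\mu(x),\phi_1\rangle$ is normal with variance $c_0\sum_i\omega_i^2$. This is at least of order $(nh)^{-1}$, because the weights sum to one and only $O_p(nh)$ of them are nonzero. ∎

### A.5 | Properties of the pseudo-observations

Let $\rho_k$ be the largest distance from $x$ of the design points used in $Z_k$, with $\rho_k=\sqrt p$ if $Z_k$ was set to zero. The sequence $\tau_k=\rho_k^s$ is nondecreasing and bounded.

**Lemma 1.** *Under (L0), throughout $\mathcal P(s,\beta,L)$, the pairs $(U_k,Z_k)$ are independent and Gaussian given the design, and*
$$\big|E_X\langle Z_k,u\rangle^2-C(x)[u]\big|\lesssim\tau_kD[u],\qquad \|E_XU_k-\mu(x)\|\lesssim\tau_k,\qquad E\tau_k^2\lesssim\min\{1,(k/n)^{2/q}\}.$$

*Proof.* Different values of $k$ use disjoint observations. The first two bounds are immediate when $U_k$ and $Z_k$ were set to zero.

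Otherwise, the conditional covariance of $Z_k$ is $\sum_o\omega_{ko}\{C(X_{ko})+C(X'_{ko})\}/2$. In a Taylor expansion about $x$, the linear term, which is present when $s>1$, cancels by the choice of weights. The remainder is $\lesssim\tau_kD[u]$ in direction $u$. The same argument treats $E_XU_k$. Moreover,
$$\langle E_XZ_k,u\rangle^2\lesssim\rho_k^{2\min(s,1)}D[u]\lesssim\tau_kD[u],$$
because $s\le2$.

For $r<\sqrt p$, the number of design points in a given orthant within distance $r$ of $x$ is binomial with mean at least $cnr^p$. Chernoff's bound gives $P(\rho_k>r)\le2^p\exp(-cnr^p/8)$ once $cnr^p\ge4k$. Integration yields the last claim. ∎

### A.6 | Proof of Proposition 2

Write $C=C(x)$ and $r=d_B(A,C)$. Let $\lambda_i$ now denote the level $\lambda$ of the block that contains $e_i$, and let $\bar M=\sum_\lambda\lambda\Pi_\lambda$. Then $M\le\bar M\le2M$.

*Step 1: Three facts about the blocks.* We claim that
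$$v\ge m\epsilon^2\ \text{ for each block},\qquad \sum_\lambda\delta_{\lambda,m}\lesssim m^{-\beta}\ \text{ for each }m,\qquad \sum_i\frac{\epsilon^2D[e_i]}{\lambda_i}\lesssim1,\tag{7}$$
where $\delta_{\lambda,m}=0$ for empty blocks.

The span of the first $m$ eigenvectors at level $\lambda$ contains a unit vector $u$ orthogonal to $\phi_1,\dots,\phi_{m-1}$. Hence
$$\lambda\ge M[u]\ge m\epsilon^2D[u]\ge m\epsilon^2\delta_{\lambda,m}.$$
Since also $m\le J\le\epsilon^{-2}$, the first claim follows.

For the second, let $k=\lfloor m/2\rfloor$ and $D_k=\sum_{j>k}j^{-\beta}\phi_j\otimes\phi_j$. As $D-D_k$ has rank $k$, Weyl's inequality gives
$$\tfrac m2\,\delta_{\lambda,m}\le\sum_{l>k}\delta_{\lambda,l}\le\operatorname{tr}\Pi_\lambda D_k.$$
Sum over $\lambda$ and use $\operatorname{tr}D_k\lesssim m^{1-\beta}$.

For the third, $\bar M\ge\epsilon^2D'$ on $H_J$, so $\epsilon^2\operatorname{tr}(\bar M^{-1}PDP)\le\sum_jj^{-1-\zeta}$.

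*Step 2: The reference operator.* Take an optimal coupling of $\mathcal G(0,A)$ and $\mathcal G(0,C)$, and let $F_0$ be the covariance of the difference. Then
$$\operatorname{tr}F_0=r^2,\qquad A\le2C+2F_0,\qquad C\le2A+2F_0.$$
Put $\gamma_i=F_0[e_i]$, so that $\sum_i\gamma_i\le r^2$. Using also $C\le LD$, for $e_i$ in a block with parameters $v,\delta$ we have
$$C[e_i]\lesssim\min(\lambda_i,\delta)+\gamma_i=v\delta+\gamma_i.\tag{8}$$

Let $B$ be diagonal in the basis $(e_i)$, with entries $b_i=\lambda_i+\gamma_i$. Then $B\le4(PCP+F)$, where $F=PF_0P+\epsilon^2D'+\operatorname{diag}(\gamma_i)$. Since $\zeta<\beta-2$, we have $\operatorname{tr}F\lesssim r^2+\epsilon^2$. Furthermore,
$$d_B^2(PCP,C)\le\sum_{j>J}C[\phi_j]\lesssim J^{1-\beta}\lesssim\epsilon^2.$$
Proposition 1, applied on $H_J$ with $B/4$, therefore gives
$$d_B^2(S_+,C)\lesssim\epsilon^2+\chi^2+\chi(r+\epsilon),\qquad \chi^2=\sum_{i,j}\frac{\Delta_{ij}^2}{b_i+b_j},\qquad\Delta=S-PCP.\tag{9}$$

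*Step 3: Bias and variance.* Fix two blocks with $m\ge m'$, and put $T=\min(1,\Lambda t)$. By (2), $n(\Lambda t)^q\ge\Lambda^qm/\eta\ge1$. Hence $N\le2n(\Lambda t)^q$, and Lemma 1 gives $E\tau_N^2\lesssim T^2$.

The blocks have dimensions at most $m$ and $m'$. On unit vectors in their spans, $D[\cdot]$ is at most $\delta$ and $\delta'$. By Lemma 1, the corresponding submatrix of $E_X\Delta$ has operator norm $\lesssim\tau_N\sqrt{\delta\delta'}$. Its rank is at most $m'$, so its expected squared Hilbert–Schmidt norm is $\lesssim m'\delta\delta'\Lambda^2t^2$.

For $e_i$ in the first block and $e_j$ in the second, put $y_i=v\delta+TD[e_i]$ and $y_j=v'\delta'+TD[e_j]$. By (3), (8) and Lemma 1,
$$E\operatorname{Var}_X(S_{ij})\lesssim\frac{y_iy_j+\gamma_i(y_j+\gamma_j)+\gamma_j(y_i+\gamma_i)}{N}.$$
The terms $y_iy_j/N$ sum over the two blocks to at most
$$m'\delta\delta'\Lambda^2\,\nu t^{-q}(v+t)(v'+t)\le4m'\delta\delta'\Lambda^2t^2,$$
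by the definition of $t$. For the other terms, use
$$\frac{y_j+\gamma_j}{b_i+b_j}\le1+\frac{TD[e_j]}{\lambda_j}$$
and symmetry. Writing $N_{ij},T_{ij}$ for the values of $N,T$ attached to entry $(i,j)$, we obtain $E\chi^2\lesssim\mathrm I+\mathrm{II}$, where
$$\mathrm I=\sum_{\text{pairs of blocks},\ m\ge m'}\frac{\Lambda^2m'\delta\delta't^2}{\max(\lambda,\lambda')},\qquad \mathrm{II}=\sum_i\gamma_i\sum_j\Big(\frac1{N_{ij}}+\frac{T_{ij}D[e_j]}{N_{ij}\lambda_j}\Big).$$

*Step 4: The error due to the pilot.* Fix $i$. Since $N\ge\Lambda^qm/\eta$, a block $(\lambda'',m'')$ contributes to $\sum_jN_{ij}^{-1}$ at most
$$\eta\,\Big\{m''\,\frac{\max(\lambda_i,\lambda'')}{\min(\lambda_i,\lambda'')}\Big\}^{-q\zeta}.$$
Both indices are dyadic, so $\sum_jN_{ij}^{-1}\lesssim\eta$.

Next, $T/N\le T^{1-q}/n$ and $(\eta n)^{-1/q}\le T\le1$. If $q\le1$, then $T/N\le1/n$. If $q>1$, then $T/N\le\eta(\eta n)^{-1/q}$. As $\theta\le\min(1,1/q)$, in both cases $T/N\le\eta\epsilon^2$. The third fact in (7) now gives $\mathrm{II}\lesssim\eta r^2$.

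*Step 5: The main term.* The definition of $\theta$ implies
$$(\eta n)^{-1}\le\epsilon^{2+q}z^{q/2-1}\qquad\text{for }\epsilon^2\le z\le1.\tag{10}$$
Indeed, the right side is monotone in $z$, and the two endpoint cases are $\theta\le2/(2+q)$ and $\theta\le1/q$.

We claim that for each pair of blocks there is $a\in\{1/2,w,1-w\}$ with
$$m't^2\le\epsilon^2\,m^{2a}\,m'^{\,2-2a}\,v^{1-a}\,v'^{\,a}.\tag{11}$$
We check the four possible values of $t$, using $m\epsilon^2\le v\le1$ and $m'\epsilon^2\le v'\le1$.

(i) If $t^{2+q}=\nu vv'$, then (10) with $z=\sqrt{vv'}$ gives $t^2\le m\epsilon^2\sqrt{vv'}$. Take $a=1/2$.

(ii) If $t^q=\nu$, then (10) with $z=m\epsilon^2$ gives $t^2\le m\epsilon^4\le m\epsilon^2\sqrt{vv'}$. Take $a=1/2$.

(iii) If $t^{1+q}=\nu v$, then (10) with $z=v$ gives
$$t^2\le m^{2w}\epsilon^{2+2w}v^{1-w}\le\epsilon^2m^{2w}v^{1-w}(v'/m')^w.$$
Take $a=w$.

(iv) If $t^{1+q}=\nu v'$ with $v'\ge v$, then (10) with $z=v'$ gives
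$$t^2\le m^{2w}\epsilon^{2+2w}v'^{\,1-w}\le\epsilon^2m^wv^wv'^{\,1-w}.$$
Take $a=\max(1-w,1/2)$. Then $v^wv'^{\,1-w}\le v^{1-a}v'^{\,a}$ and $m'm^w\le m'm\le m^{2a}m'^{\,2-2a}$.

This proves (11). Write $\lambda'=2^l\lambda$. Since $v\le\lambda/\delta$, $v'\le\lambda'/\delta'$ and $\min(a,1-a)\ge w_0$, the summand of $\mathrm I$ is at most
$$\epsilon^2\,m^{2\zeta}\,2^{-(w_0-2\zeta)|l|}\sum_{a\in\{1/2,w,1-w\}}(m^2\delta_{\lambda,m})^a\,(m'^{\,2}\delta_{2^l\lambda,m'})^{1-a}.$$
Sum over $\lambda$ by Hölder's inequality and the second fact in (7). This yields
$$\mathrm I\lesssim\epsilon^2\sum_{l\in\mathbb Z}2^{-(w_0-2\zeta)|l|}\sum_{m,m'\text{ dyadic}}m^{2\zeta}(mm')^{-(\beta-2)w_0}\lesssim\epsilon^2,$$
because $2\zeta<w_0\min(1,\beta-2)$.

*Step 6: Conclusion.* We have shown that $E\chi^2\lesssim\epsilon^2+\eta r^2$. By (9),
$$E\,d_B^2(S_+,C)\lesssim\epsilon^2+\epsilon r+\eta^{1/2}r^2\lesssim\eta^{-1/2}\epsilon^2+\eta^{1/2}r^2.\qquad∎$$

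### A.7 | Proof of Theorem 3

*Upper bound.* By Lemma 1 and $\operatorname{tr}C(z)\lesssim1$,
$$E\|\hat\mu_R-\mu(x)\|^2\lesssim(N_0/n)^{2/q}+N_0^{-1}\lesssim n^{-2s/(2s+p)}.$$

Let $r_l^2$ be the expected squared $d_B$-error after the update with subsample $l$, with $r_{-1}^2=\operatorname{tr}C(x)\lesssim1$. Conditioning on the earlier subsamples, Proposition 2 gives
$$r_l^2\le c_1\eta^{-1/2}2^{-l\theta}+r_{l-1}^2/4.$$
Since $\theta<1$, induction yields $r_l^2\le c_\eta2^{-l\theta}$, where $c_\eta$ does not depend on $l$. The last subsample has size at least $n/4$, so the covariance error is $O(n^{-\theta})$. Now apply (1).

*Lower bound.* Let $\varphi\ge0$ be smooth and supported in the unit ball, with $\varphi(0)=1$. Put $\varphi_h(z)=\varphi((z-x)/h)$, so that $\|h^s\varphi_h\|_s\lesssim1$ for $h\le1$. The following models belong to $\mathcal P(s,\beta,L)$ when $c_0$ is small.

First take $C=c_0\phi_1\otimes\phi_1$, with $\mu=0$ or $\mu=c_0h^s\varphi_h\phi_1$, where $h=n^{-1/(2s+p)}$. The divergence is $\lesssim nh^{2s+p}=1$ and the squared distance is $c_0^2h^{2s}$. The two-point bound gives $n^{-2s/(2s+p)}$.

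Next take $\mu=0$, with $C=0$ or $C=c_0h^s\varphi_h\,\phi_1\otimes\phi_1$, where $h=n^{-1/p}$. With probability bounded below, no design point falls in the support of $\varphi_h$, and on this event the two samples coincide. The squared distance between the targets is $c_0h^s$, which gives $n^{-s/p}$. ∎

### A.8 | Proof of Proposition 3

Let $t=h^s=n^{-1/(1+q+2/\beta)}$, $m=\lceil t^{-2/\beta}\rceil$ and $d=(m+1)^{-\beta}$, so that $d\asymp t^2$. For $\sigma\in\{-1,1\}^m$ consider
$$Y=c_0\Big[\Big\{\frac{t\varphi_h(X)}{\sqrt m}\sum_{j=1}^m\sigma_jg_j+|X-x|^{s/2}g_0\Big\}\phi_1+\sqrt d\sum_{j=1}^mg_j\phi_{j+1}\Big].$$
If $D[u]\le1$, then $c_0^{-2}C(\cdot)[u]$ is a combination with bounded coefficients of $1$, $t\varphi_h$, $(t\varphi_h)^2$ and $|\cdot-x|^s$. These models therefore belong to $\mathcal P(s,\beta,L)$ for small $c_0$.

If $\sigma$ and $\sigma'$ differ in one coordinate, the divergence between the samples is
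$$\frac{2nt^2}{m}\,E\frac{\varphi_h^2(X)}{|X-x|^s}\lesssim\frac{nt^2h^{p-s}}m=\frac{nt^{1+q}}m\le1,$$
where we used $p>s$.

For arbitrary $\sigma,\sigma'$, consider the functional
$$y\mapsto\langle y,\phi_1\rangle-\frac t{\sqrt{md}}\sum_j\sigma'_j\langle y,\phi_{j+1}\rangle,$$
whose norm is bounded. It vanishes almost surely under $\mathcal L_x^{\sigma'}$ and has second moment $c_0^2t^2|\sigma-\sigma'|^2/m$ under $\mathcal L_x^\sigma$. Hence $d_w^2(\mathcal L_x^\sigma,\mathcal L_x^{\sigma'})\gtrsim t^2|\sigma-\sigma'|^2/m$.

Given any estimator, let $\hat\sigma$ index the closest of these laws. When neighboring models have bounded divergence, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\max_\sigma E|\hat\sigma-\sigma|^2\gtrsim m$. By the triangle inequality the risk is $\gtrsim t^2$, as claimed. For $q\le2$ and $\beta<2$, the exponent $2/(1+q+2/\beta)$ is smaller than $\theta=2/(2+q)$. ∎

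## REFERENCES

Bénézet, C., Cheng, Z., & Jaimungal, S. (2025). Learning conditional distributions on continuous spaces. *Journal of Machine Learning Research*, *26*.

Cardot, H. (2007). Conditional functional principal components analysis. *Scandinavian Journal of Statistics*, *34*, 317–335.

Chen, K., & Müller, H.-G. (2014). Modeling conditional distributions for functional responses, with application to traffic monitoring via GPS-enabled mobile phones. *Technometrics*, *56*, 347–358.

DeVore, R. A., & Lorentz, G. G. (1993). *Constructive approximation*. Springer.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society*, *17*, 413–415.

Fan, J., & Müller, H.-G. (2022). Conditional distribution regression for functional responses. *Scandinavian Journal of Statistics*, *49*, 502–524.

Flammia, S. T., & O'Donnell, R. (2024). Quantum chi-squared tomography and mutual information testing. *Quantum*, *8*; arXiv:2305.18519.

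Jiang, C.-R., & Wang, J.-L. (2010). Covariate adjusted functional principal components analysis for longitudinal data. *The Annals of Statistics*, *38*, 1194–1226.

Kamath, G., Li, J., Singhal, V., & Ullman, J. (2019). Privately learning high-dimensional distributions. *Proceedings of the 32nd Conference on Learning Theory*.

Masarotto, V., Panaretos, V. M., & Zemel, Y. (2019). Procrustes metrics on covariance operators and optimal transportation of Gaussian processes. *Sankhyā A*, *81*, 172–213.

Minh, H. Q. (2022). Finite sample approximations of exact and entropic Wasserstein distances between covariance operators and Gaussian processes. *SIAM/ASA Journal on Uncertainty Quantification*, *10*; arXiv:2104.12368.

Müller, H.-G., & Stadtmüller, U. (1987). Estimation of heteroscedasticity in regression analysis. *The Annals of Statistics*, *15*, 610–625.

Park, J., & Gaynanova, I. (2026). Fréchet regression of multivariate distributions with nonparanormal transport. arXiv:2603.07014.

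Park, S., Moon, K.-S., & Kim, H. (2026). Minimax rates for conditional generative learning under Wasserstein loss. arXiv:2610.35490.

Patschkowski, T., & Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *The Annals of Statistics*, *44*.

Petersen, A., & Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *The Annals of Statistics*, *47*, 691–719.

Powers, R. T., & Størmer, E. (1970). Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, *16*, 1–33.

Ray, K., & Schmidt-Hieber, J. (2016). Minimax theory for a class of nonlinear statistical inverse problems. *Inverse Problems*, *32*; arXiv:1512.00218.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

Xu, H., & Li, H. (2025). Wasserstein F-tests for Fréchet regression on Bures–Wasserstein manifolds. *Journal of Machine Learning Research*, *26*.
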